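# Simplex Collapse in Semi-Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the "parts" of an optimal semi-nonnegative matrix factorization under the L21 and Frobenius losses. For almost every data matrix, either the sign constraint is inactive or no optimal factorization exists. For sign-symmetric random data, the probability of existence is given by Wendel's formula, exactly for the Frobenius loss and in the limit of tall matrices for L21. When existence fails, factors of size $R$ incur an excess loss asymptotic to $C/R$. Their coefficient rows all become parallel, and their basis vectors cancel along the facet normals of a simplex. We identify $C$ and the simplex through an isoperimetric problem. For large samples of spherical data the simplex is asymptotically regular.

## 1 Background

Nonnegative coefficients are imposed on a matrix factorization so that each data point becomes a sum of parts [1]. Ding, Li and Jordan [2] carried this idea to data of both signs. Their semi-nonnegative matrix factorization (SNF) approximates $X$ by $WH$, where $H\ge0$ and $W$ is free. Rhodes and Jiang [3] replaced the Frobenius loss by the L21 loss and added a ridge penalty on $W$, with the aim of obtaining robust parts.

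We ask what the optimal parts are. Section 2 formulates the problem and describes the answer, Section 3 proves it, and Section 4 applies it to random data.

The closest earlier work is by Gillis and Kumar [4]. They characterized exact SNF by a half-space condition, and showed that the truncated SVD solves Frobenius SNF whenever it meets that condition. They also gave a $2\times3$ matrix with no optimal factorization, because the best cone would be a half-plane, and judged such instances unlikely. We show that their sufficient condition is necessary for almost every matrix. We then describe what happens when it fails. In particular, a closed-form minimizer such as the one announced in [5] cannot cover all mixed-sign inputs.

Nonexistence with positive probability, accompanied by diverging components, is known for tensor approximation [6, 7]. We know of no earlier result for SNF that gives the probability, the rate or the limiting shape.

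## 2 Simplex Collapse

Let $X\in\mathbb R^{m\times n}$ have columns $x_j$, and let $2\le k<\min(m,n)$. Write $|\cdot|$ for the Euclidean norm. We treat the L21 loss ($p=1$) and the Frobenius loss ($p=2$) together:

$$\mathscr L(Y)=\frac1p\sum_{j=1}^n|x_j-y_j|^p,\qquad \mathcal F=\{WH: W\in\mathbb R^{m\times k},\ H\in\mathbb R_+^{k\times n}\},\qquad E=\inf_{\mathcal F}\mathscr L .$$

The objective of [3] is

$$J(W,H)=\mathscr L(WH)+\tfrac\alpha2\|W\|_F^2. \tag{1}$$

Shrinking $W$ while enlarging $H$ shows that $\inf J=E$ for every $\alpha$. This is a known defect of penalizing only one factor [8]. The degeneracy studied here survives every rescaling, and we measure it by

$$E(R)=\min\{\mathscr L(WH): H\ge0,\ \|W\|_F\|H\|_F\le R\}. \tag{2}$$

Let $w_r$ be the columns of $W$ and $h_r^T$ the rows of $H$, and put $N=\sum_r|w_r||h_r|$. Then $N\le\|W\|_F\|H\|_F$, with equality after rescaling so that $|w_r|=|h_r|$.

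A *half-space* will mean a set $F+\mathbb R_+e$, where $F\subset\mathbb R^m$ is a subspace of dimension $k-1$ and $e\perp F$ is a unit vector. Let $\mathcal C$ be the set of matrices whose columns lie in some half-space. Call a matrix $Y$ *one-sided* if $Y^Te$ is entrywise positive for some $e$.

Cones that approximate a half-space are described by simplices. Let $T\subset F$ be a simplex with affinely independent vertices $v_1,\dots,v_k$. Denote its inradius by $\rho(T)$, its support function by $s_T(x)=\max_r\langle v_r,x\rangle$, and its barycentric coordinates by $b_r+\langle g_r,\cdot\rangle$, with $g_r\in F$. We have $\sum b_r=1$, $\sum g_r=0$ and $\sum b_rv_r=0$, and $\sum g_rv_r^T$ is the projection onto $F$. Hence

$$x=\sum_{r=1}^k(b_re-g_r)\,\langle e-v_r,x\rangle\qquad(x\in F+\mathbb Re). \tag{3}$$

The $k$ vectors $b_re-g_r$ therefore generate the cone

$$K(T)=\{x\in F+\mathbb Re:\ \langle e,x\rangle\ge s_T(x)\}.$$

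The facet opposite $v_r$ has outer unit normal $\nu_r=-g_r/|g_r|$, and the corresponding altitude is $1/|g_r|$. The numbers $a_r=\rho(T)|g_r|$ are the barycentric coordinates of the incenter. Thus

$$\sum_r|g_r|=1/\rho(T),\qquad \sum_r a_r\nu_r=0. \tag{4}$$

We can now describe the main result. For almost every $X$ at which $E$ is not attained, the best reconstruction $Y\in\mathcal C$ determines a half-space. It also determines the heights $z=Y^Te$ and the Lagrange multipliers $\mu_j$ of the constraints $z_j\ge0$. Define

$$\Psi(T)=\sum_j\mu_j\,s_T(y_j),\qquad C=|z|\min_{T\subset F}\frac{\Psi(T)}{\rho(T)}. \tag{5}$$

We prove that $E(R)-E\sim C/R$. Along subsequences, the $r$th component $w_rh_r^T$ is asymptotic to $R\,a_r\nu_rz^T/|z|$ for a simplex attaining (5). By (4), these leading terms sum to zero. We call this *simplex collapse*.

## 3 Proof of Collapse

We first identify the closure of the feasible set. Part (a) below is due to Gillis and Kumar [4].

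**Lemma 1.** (a) A matrix of rank $k$ belongs to $\mathcal F$ if and only if its nonzero columns form a one-sided matrix. (b) The closure of $\mathcal F$ is $\mathcal C$.

**Proof.** If $W$ has rank $k$, choose $e$ in its column space with $W^Te>0$. Then $e$ has positive inner product with every nonzero column of $WH$. Conversely, finitely many points of $F+\mathbb Re$ with $\langle e,y_j\rangle>0$ lie in $K(\varepsilon T)$ for small $\varepsilon$. This proves (a).

The same choice of $e$ shows $\mathcal F\subset\mathcal C$, the case $\operatorname{rank}W<k$ being immediate. The set $\mathcal C$ is closed because the pairs $(F,e)$ form a compact set. If $Y\in\mathcal C$, then $Y+\delta e\mathbf 1^T\in\mathcal F$ for all $\delta>0$. $\square$

Thus $E$ is always attained on $\mathcal C$. This set is invariant under left multiplication by $m\times m$ matrices and under positive scaling of columns. Given $Y$, we write $L$ for its column space and $P$ for the orthogonal projection onto $L$.

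**Proposition 1.** Let $\operatorname{rank}X\ge k$, and let $Y$ minimize $\mathscr L$ on $\mathcal C$. Then $Y$ has rank $k$. If $Y\in\mathcal F$, then $Y=PX$. In particular, if the data are centered ($X\mathbf 1=0$), no optimal factorization exists.

**Proof.** If $\operatorname{rank}Y<k$, replace a column $y_j\ne x_j$ by $x_j$. This lowers the loss and stays in $\mathcal C$.

In any half-space containing the columns of $Y$, the point nearest to $x_j$ must be $y_j$. Hence $Px_j-y_j\in\mathbb Re$. If $Y\in\mathcal F$, Lemma 1(a) provides an open set of admissible unit vectors $e\in L$. Since $k\ge2$, this forces $Px_j=y_j$. For centered data we would then have $\sum y_j=0$, contradicting Lemma 1(a). $\square$

The L21 loss is not differentiable at columns that are fitted exactly. The next lemma handles them by a linear correction. Put $S=\{j:x_j=y_j\}$ when $p=1$, and $S=\emptyset$ when $p=2$.

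**Lemma 2.** Suppose that any $k+1$ columns of $X$ are independent, that $\operatorname{rank}Y\le k$, and that $B=0$ locally minimizes $\mathscr L(Y+BY)$. Then there is a matrix $U$ with

$$UY^T=0,\qquad u_j=|x_j-y_j|^{p-2}(x_j-y_j)\ \ (j\notin S),\qquad |u_j|\le1\ \ (j\in S).$$

Moreover, whenever $Y_t\to Y$ and $\Delta_t\to0$, there are matrices $B_t=O(\|\Delta_t\|)$ such that

$$\mathscr L\big((I+B_t)(Y_t+\Delta_t)\big)=\mathscr L(Y_t)-\langle U,\Delta_t\rangle+o(\|\Delta_t\|). \tag{6}$$

**Proof.** The first assertion is the subgradient condition for the convex function $B\mapsto\mathscr L(Y+BY)$.

Since $\operatorname{rank}Y\le k$, we have $|S|\le k$, and $Y_S=X_S$ has independent columns. Using the pseudoinverse, set $B_t=-(\Delta_t)_S\,(Y_t+\Delta_t)_S^\dagger$, or $B_t=0$ if $S$ is empty. The total displacement

$$\Gamma_t=\Delta_t+B_t(Y_t+\Delta_t)$$

is $O(\|\Delta_t\|)$ and vanishes on the columns in $S$. The other terms of the loss are continuously differentiable near $Y$, so the loss changes by $-\langle U,\Gamma_t\rangle+o(\|\Delta_t\|)$. Finally, $\langle U,B_tY\rangle=0$ gives $\langle U,\Gamma_t\rangle=\langle U,\Delta_t\rangle+o(\|\Delta_t\|)$. $\square$

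Let $Y$ minimize $\mathscr L$ on $\mathcal C$. Then (6) gives

$$\mathscr L(Y_t)-E\ \ge\ \langle U,\Delta_t\rangle-o(\|\Delta_t\|)\qquad\text{whenever }Y_t+\Delta_t\in\mathcal C. \tag{7}$$

Take $Y_t=Y$, and move one column inside any half-space $F+\mathbb R_+e$ that contains the columns of $Y$. We obtain a vector $\mu\in\mathbb R^n$ with

$$PU=-e\mu^T,\qquad \mu\ge0,\qquad \mu_j\langle e,y_j\rangle=0,\qquad \sum_j\mu_jy_j=0. \tag{8}$$

The last identity follows from $UY^T=0$.

We next remove degenerate cases by a dimension count, a standard device in semialgebraic optimization [9].

**Lemma 3.** For almost every $X$, the loss has a unique minimizer $Y$ on $\mathcal C$, and exactly one of the following holds.

- **(I)** $Y$ is one-sided.
- **(II)** The convex cone generated by the columns of $Y$ is a half-space $F+\mathbb R_+e$, and $\mu_j>0$ whenever $y_j\in F$.

Also, for almost every $X$, any $k$ columns of any minimizer of $\mathscr L$ over matrices of rank at most $k$ are independent.

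**Proof.** We may assume that any $k+1$ columns of $X$ are independent.

*Uniqueness.* As a function of $X$, the value $E$ is locally Lipschitz, hence differentiable almost everywhere. Fix a point of differentiability and a minimizer $Y$. As $X$ varies, the loss of this fixed $Y$ bounds $E$ from above. Therefore $\nabla_{x_j}E=u_j$ for $j\notin S$. This determines $Y$ when $p=2$.

When $p=1$, scale $x_j$ and $y_j$ by the same factor. The same comparison gives $\langle\nabla_{x_j}E,x_j\rangle=|x_j-y_j|$ for every $j$. Thus $x_j-y_j=\langle\nabla_{x_j}E,x_j\rangle\nabla_{x_j}E$ for every $j$, which again determines $Y$.

*The alternative.* Tucker's theorem [10] provides $c\ge0$ and $e$ such that $Yc=0$, $Y^Te\ge0$, and the supports of $c$ and $Y^Te$ partition $\{1,\dots,n\}$. Let $Z$ be the support of $c$. If $Z$ is empty, (I) holds. Assume that it is nonempty.

Let $V$ be the span of the columns of $Y_Z$, and let $q=\dim V$. These columns lie on the boundary of any half-space containing the columns of $Y$. Hence $q\le k-1$, and we may take $e$ to be a unit vector in $L\cap V^\perp$. Apply (8) with this $e$.

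If $q=k-1$ and $\mu$ is positive on $Z$, then (II) holds. If $q<k-1$, then (8) also applies to every nearby unit vector in $L\cap V^\perp$, which forces $PU=0$. So if (II) fails, then $Pu_i=0$ for some $i\in Z$.

Fix $Z$, $q$ and $i$. Let $\mathcal N$ be the semialgebraic set of pairs $(Y,U)$ such that:

- $\operatorname{rank}Y=k$, $\operatorname{rank}Y_Z=q$, and $\ker Y_Z$ contains a positive vector;
- $UY^T=0$, and every $u_j$ is orthogonal to $V$;
- $Pu_j=0$ for $j\notin Z$ and for $j=i$.

Choosing $L$, then $V$, then the columns shows that $Y$ ranges over a set of dimension at most

$$k(m-k)+q(k-q)+q|Z|+k(n-|Z|)=k(m+n-k)-(k-q)(|Z|-q).$$

Given $Y$, the matrix $(I-P)U$ lies in $L^\perp\otimes\ker Y$, of dimension $(m-k)(n-k)$. The matrix $PU$ lies in $(L\cap V^\perp)\otimes\ker Y_Z$, of dimension $(k-q)(|Z|-q)$. These three dimensions sum to $mn$. The condition $Pu_i=0$ removes at least one dimension, because $\ker Y_Z$ contains a positive vector. Hence $\dim\mathcal N<mn$.

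For $p=2$, we have $X=Y+U$. For $p=1$, put $d_j=|x_j-y_j|$ and replace $(y_j,u_j)$ by $(y_j/d_j,\,d_ju_j)$ for each $j\notin S$. The new pair $(Y',U')$ still lies in $\mathcal N$, and

$$x_j=|u_j'|\,y_j'+u_j'\quad(j\notin S),\qquad x_j=y_j'\quad(j\in S).$$

In both cases $X$ lies in one of finitely many semialgebraic images of sets of dimension less than $mn$. Such images have measure zero.

*The last assertion.* A minimizer over matrices of rank at most $k$ has rank $k$, as in Proposition 1. Moving its columns within $L$ in (6) gives $PU=0$. Matrices of rank $k$ with $k$ dependent columns form a set of dimension less than $k(m+n-k)$. The corresponding pairs $(Y,U)$ thus form a set of dimension less than $mn$, and the preceding paragraph applies. $\square$

**Theorem 1.** For almost every $X$, an optimal factorization exists exactly in case (I). In that case its product is a local minimizer of $\mathscr L$ over all matrices of rank at most $k$. For $p=2$, an optimal factorization exists if and only if the rank-$k$ truncated SVD of $X$ is one-sided, and its product is then that truncation.

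**Proof.** By uniqueness, $E$ is attained exactly when $Y\in\mathcal F$. By Lemma 1(a), this holds in case (I) and fails in case (II).

In case (I), every nearby matrix of rank at most $k$ is one-sided and has rank $k$, so it lies in $\mathcal F$. This gives local minimality. For $p=2$, every local minimizer under a rank constraint is global [11], and the truncated SVD is unique for almost every $X$. The converse follows from Lemma 1(a). $\square$

For the rest of this section, fix an $X$ outside the null set of Lemma 3 for which case (II) holds. Put $z=Y^Te$.

By (8), the function $\Psi$ in (5) is invariant under translations of $T$. Comparing $T$ with one of its edges gives

$$\Psi(T)\ge\tfrac12\sum_j\mu_j|\langle v_r-v_s,y_j\rangle|.$$

The columns with $\mu_j>0$ span $F$. So there is $c_0>0$ with

$$\Psi(T)\ge c_0\operatorname{diam}T. \tag{9}$$

Normalize $T$ so that its inscribed ball is the unit ball of $F$. By (9) and compactness, the minimum in (5) is attained, and $C>0$. We call the simplices that attain it *optimal*.

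The next lemma applies to every minimizing sequence, however it is computed.

**Lemma 4.** Let $Y_t=W(t)H(t)$, with $H(t)\ge0$ and $\mathscr L(Y_t)\to E$. For large $t$ there are orthogonal matrices $O_t\to I$ and simplices $T_t\subset F$, whose vertices tend to $0$, with the following properties. After a positive rescaling of the components,

$$O_tw_r=b_re-g_r,\qquad h_r=(O_tY_t)^T(e-v_r)\longrightarrow z, \tag{10}$$

where $v_r,b_r,g_r$ belong to $T_t$. Furthermore,

$$N\ge(1-o(1))\frac{|z|}{\rho(T_t)},\qquad \mathscr L(Y_t)-E\ge(1-o(1))\Psi(T_t). \tag{11}$$

**Proof.** The sequence $Y_t$ is bounded, so $Y_t\to Y$ by uniqueness. For large $t$, therefore, $W(t)$ has rank $k$, and its column space tends to $L$. Choose $O_t\to I$ carrying that space onto $L$.

Let $f_1,\dots,f_k\in L$ be the basis dual to $O_tw_1,\dots,O_tw_k$. Then $h_r=(O_tY_t)^Tf_r\ge0$. Every limit point of $f_r/|f_r|$ is therefore nonnegative on $F+\mathbb R_+e$, and so equals $e$. Rescale so that $f_r=e-v_r$ with $v_r\in F$. The $v_r$ tend to $0$, and they are affinely independent because the $f_r$ are linearly independent. Now (3) gives (10), and (4) gives the first bound in (11).

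For the second bound, let $y_j'$ be the columns of $O_tY_t$, and put $\delta_j=\max_r\langle v_r-v_1,y_j'\rangle$. Then

$$\langle e-v_1,\ y_j'-\delta_je\rangle=\min_r\langle e-v_r,y_j'\rangle\ge0 .$$

Thus $\Delta_t=-O_t^Te\,\delta^T$ satisfies $Y_t+\Delta_t\in\mathcal C$ and $\|\Delta_t\|=O(\operatorname{diam}T_t)$. By (8),

$$\langle U,\Delta_t\rangle=\sum_j\mu_j\delta_j+o(\operatorname{diam}T_t)=\Psi(T_t-v_1)+o(\operatorname{diam}T_t).$$

Translation invariance, (7) and (9) complete the proof. $\square$

In particular, along every minimizing sequence $N\to\infty$, and all rows of $H$ become parallel.

**Theorem 2.** In case (II),

$$E(R)=E+\frac CR+o\!\left(\frac1R\right)\qquad(R\to\infty).$$

Every sequence of minimizers of (2) with $R\to\infty$ has a subsequence along which

$$\frac1R\,w_rh_r^T\longrightarrow a_r\,\nu_r\,\frac{z^T}{|z|}\qquad(r=1,\dots,k),$$

where $a_r$ and $\nu_r$ belong to an optimal simplex.

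**Proof.** Fix an optimal simplex $T$ with $\rho(T)=1$. Let the $j$th column of $\Delta_\varepsilon$ be $\varepsilon s_T(y_j)e$ if $y_j\in F$, and zero otherwise. For small $\varepsilon$, the columns of $Y+\Delta_\varepsilon$ lie in $K(\varepsilon T)$. Formula (3) then gives a factorization with $H\ge0$ and $N=(1+o(1))|z|/\varepsilon$.

Multiply its left factor by the matrix $I+B_\varepsilon$ of Lemma 2. This changes $N$ by a factor $1+O(\varepsilon)$. By (6) and (8), the loss becomes $E+\varepsilon\Psi(T)+o(\varepsilon)$. Take $\varepsilon=(1+\eta)|z|/R$ and then let $\eta\downarrow0$. We get

$$\limsup_{R\to\infty}R\,(E(R)-E)\le C.$$

Minimizers of (2) therefore form a minimizing sequence, and Lemma 4 gives

$$R\,(E(R)-E)\ \ge\ N\,(E(R)-E)\ \ge\ (1-o(1))\,|z|\,\frac{\Psi(T_t)}{\rho(T_t)}\ \ge\ (1-o(1))\,C .$$

This proves the expansion. It also shows that each estimate used is asymptotically an equality. Writing $\rho=\rho(T_t)$, we have

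$$N/R\to1,\qquad N\rho\to|z|,\qquad |z|\Psi(T_t)/\rho\to C.$$

Translate and scale $T_t$ so that its inscribed ball is the unit ball. By (9), a subsequence converges vertex by vertex to an optimal simplex. Along it, $-\rho g_r\to a_r\nu_r$.

Since $h_r\to z$, we have $\rho\sum|w_r|\to1=\rho\sum|g_r|$. Together with $|w_r|^2=|g_r|^2+b_r^2$, this forces $\rho b_r\to0$. Hence $\rho w_r\to a_r\nu_r$ by (10). As $R\rho\to|z|$, the theorem follows. $\square$

**Corollary 1.** In case (II), make the penalty in (1) effective by requiring $\|H\|_F\le1$. As $\alpha\downarrow0$, the minimizers collapse as in Theorem 2, and

$$\|W\|_F\sim(C/\alpha)^{1/3},\qquad \mathscr L(WH)-E\sim C^{2/3}\alpha^{1/3}.$$

**Proof.** A minimizer solves (2) with $R=\|W\|_F$, and this $R$ minimizes $E(R)+\alpha R^2/2$. Since $E(R)>E$ for every finite $R$, we have $R\to\infty$. Substituting the expansion of Theorem 2 gives $R^3\sim C/\alpha$. $\square$

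Collapse also limits the speed of the algorithms in [2, 3]. The column weights in [3] cancel from the update of $H$, so both papers use

$$H\leftarrow H\odot\sqrt{\frac{\Phi^++\Omega^-H}{\Phi^-+\Omega^+H}},\qquad \Phi=W^TX,\quad\Omega=W^TW. \tag{12}$$

Here the superscripts denote positive and negative parts, the quotient and root are entrywise, and zero entries of $H$ stay zero.

For each column $h$, this update minimizes a separable convex majorant of $|x_j-Wh|^2$ that is tight at the current value $h'$ [2; 3, Lemma 4]. In a coordinate $r$ with $h'_r>0$, the majorant has second derivative at least $2(\Omega^+h')_r/h'_r\ge2|w_r|^2$. So the squared residual of column $j$ falls by at least

$$\sum_r|w_r|^2\big(H^{\rm new}_{rj}-H_{rj}\big)^2. \tag{13}$$

**Theorem 3.** In case (II), alternate (12) with any update of $W$ that does not increase $J$. Let $J_t$ be the objective after $t$ rounds. There is $c>0$, depending only on $X$, $k$ and $p$, such that for every $\alpha\ge0$ and every initialization,

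$$\limsup_{t\to\infty}\ t\,(J_t-E)\ge c .$$

**Proof.** Suppose that $J_t-E\le\eta/t$ for all large $t$. Then Lemma 4 applies. The estimates below hold for large $t$, with constants depending only on $X$, $k$ and $p$.

Put $D_t=J_t-J_{t+1}$. For $p=1$, all residual norms are at most $E+1$. So for either loss, (13) gives

$$|w_r(t)|\,|h_r(t+1)-h_r(t)|=O(\sqrt{D_t}).$$

Let $\hat h_r=h_r/|h_r|$ and $\beta_t=\max_{r,s}|\hat h_r(t)-\hat h_s(t)|$. Since $Y^T$ is injective on $L$, the map $v\mapsto Y^T(e-v)/|Y^T(e-v)|$ on $F$ has injective derivative at $0$. It is therefore bi-Lipschitz near $0$, uniformly under small changes of $Y$. By (10), $\beta_t$ is comparable to $\operatorname{diam}T_t$, and in particular is positive.

Since $|g_r|\ge1/\operatorname{diam}T_t$, formula (10) also gives $1/(|w_r||h_r|)=O(\beta_t)$. Consequently

$$|\hat h_r(t+1)-\hat h_r(t)|\le\frac{2|h_r(t+1)-h_r(t)|}{|h_r(t)|}=O(\beta_t\sqrt{D_t}).$$

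As $D_t\to0$, there is a constant $A$ with $\beta_{t+1}\ge\beta_t\exp(-A\sqrt{D_t})$. The Cauchy–Schwarz inequality gives

$$\sum_{s=t}^{2t-1}\sqrt{D_s}\le\sqrt{t(J_t-E)}\le\sqrt\eta .$$

Hence $\beta_{2t}\ge\exp(-A\sqrt\eta)\,\beta_t$. But (9) and (11) give $\beta_t=O(\eta/t)$. These bounds are compatible under repeated doubling only if $\eta\ge(\log 2/A)^2$. $\square$

## 4 Results for Random Data

We now ask how often collapse occurs and which simplex appears. Put

$$\pi(n,k)=2^{1-n}\sum_{i=0}^{k-1}\binom{n-1}{i}.$$

We use the count behind Wendel's theorem [12]. If $Y$ has rank $k$ and any $k$ of its $n$ columns are independent, then $Y\Sigma$ is one-sided for exactly a fraction $\pi(n,k)$ of the $2^n$ diagonal sign matrices $\Sigma$.

**Theorem 4.** Let $X$ have a density that is invariant under changing the sign of any column. Let $Q$ be the probability that an optimal factorization exists.

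- (a) For $p=2$, $Q=\pi(n,k)$.
- (b) For $p=1$, $\pi(n,k)\le Q\le\pi(n,m)$.
- (c) For $p=1$, suppose the entries are i.i.d. from a fixed symmetric density with finite fourth moment. Then $Q\to\pi(n,k)$ as $m\to\infty$ with $n$ and $k$ fixed.

**Proof.** Let $\hat Y$ minimize $\mathscr L$ over matrices of rank at most $k$. Then $\hat Y\Sigma$ does the same for $X\Sigma$, and it gives an optimal factorization whenever it is one-sided. By Lemma 3, Wendel's count applies to $\hat Y$ almost surely. Averaging over $\Sigma$ gives $Q\ge\pi(n,k)$. For $p=2$, Theorem 1 gives equality. In case (I), $Y=PX$ is one-sided, so $X$ is too. This gives the upper bound in (b).

For (c), scale the entries to have variance $1/m$. Then $G=X^TX=I+O_{\mathbb P}(m^{-1/2})$. All global minimizers have their columns in the column space of $X$, since projecting onto it would otherwise lower the loss. After an isometry we may thus take $X=G^{1/2}\in\mathbb R^{n\times n}$. For a $k$-element set $A$, let $P_A$ be the projection onto the column space of $X_A$.

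We claim that there is $\delta>0$ with the following property. If $\|X-I\|<\delta$, then every local minimizer over matrices of rank at most $k$ with loss below $n-k+\delta$ equals some $P_AX$.

Otherwise, take a sequence of counterexamples with $\delta\to0$ and $Y\to Y_0$. Let $\Pi$ project onto a $k$-dimensional space containing the columns of $Y_0$. As in the orthonormal case considered in [13],

$$n-k\ \ge\ \sum_j|(I-Y_0)_{\cdot j}|\ \ge\ \sum_j\sqrt{1-\Pi_{jj}}\ \ge\ \sum_j(1-\Pi_{jj})=n-k .$$

So $Y_0=\Pi$ is the coordinate projection onto some set $A$. The matrices $U$ of Lemma 2 are bounded and satisfy $UY^T=0$, so $u_j\to0$ for $j\in A$. But $|u_j|=1$ unless $y_j=x_j$. Hence eventually $Y_A=X_A$, and local minimality in the other columns gives $Y=P_AX$. This proves the claim.

Next, $\mathscr L(P_AX)=\sum_{j\notin A}|x_j|+O_{\mathbb P}(1/m)$. The variables $\sqrt m\,(|x_j|-1)$ converge to independent nondegenerate normal variables. Let $A^*$ index the $k$ longest columns. With probability tending to one,

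$$E\le\sum_{j\notin A^*}|x_j|<\min\Big(n-k+\delta,\ \min_{A\ne A^*}\mathscr L(P_AX)\Big).$$

The first inequality comes from keeping the columns in $A^*$ and replacing the others by zero.

By the claim, with probability tending to one, $\hat Y=P_{A^*}X$. By Theorem 1, the product of any optimal factorization must also be this matrix. Existence is then equivalent to $P_{A^*}X$ being one-sided. Sign changes do not affect $P_{A^*}$, and almost surely $\det(X_A^TX_{A'})\ne0$ for all $k$-element sets $A,A'$. Wendel's count now gives (c). $\square$

The threshold in (a) is $k=n/2$. Table 1 evaluates it for the $10{,}000\times128$ random matrices of [3], taking their entries to be independent and uniform on $[-20,20]$.

**Table 1.** Probability that Frobenius SNF has a minimizer when $n=128$.

| Rank $k$ | 64 | 32 | 16 | 8 |
|---|---|---|---|---|
| $\pi(128,k)$ | exactly $1/2$ | $3.2\times10^{-9}$ | $7.9\times10^{-20}$ | $5.6\times10^{-28}$ |

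To identify the simplex for spherical data, let $M(T)$ be the average of $s_T$ over the unit sphere of $F$. This is half the mean width of $T$. The next fact is known (see Böröczky and Schneider [14]), and we include a symmetrization proof.

**Lemma 5.** Every simplex that minimizes $M(T)/\rho(T)$ is regular.

**Proof.** Fix an edge $[v_r,v_s]$, and let $T'$ be the reflection of $T$ in the hyperplane that bisects this edge perpendicularly. Replace each other vertex $v_i$ by its projection $v_i^*$ onto that hyperplane. The resulting simplex $T^*$ is the Steiner symmetral of $T$, so $\rho(T^*)\ge\rho(T)$.

Also $T^*\subset(T+T')/2$, and $M((T+T')/2)=M(T)$. Minimality therefore forces $T^*=(T+T')/2$.

Write $v_i=v_i^*+\lambda(v_r-v_s)$. Both $(v_i+v_r)/2$ and $(v_i+v_s)/2$ lie in $T^*$. Their barycentric coordinates include $-\lambda/2$ and $\lambda/2$, so $\lambda=0$. Thus every vertex is equidistant from any two others. $\square$

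**Theorem 5.** Fix $m>k\ge2$. Let the columns of $X$ be i.i.d. from a rotation-invariant density with $\mathbb E|x|^p<\infty$. As $n\to\infty$, case (II) holds with probability tending to one. Moreover, in probability and uniformly over optimal simplices,

$$\langle\nu_r,\nu_s\rangle\to-\frac1{k-1}\quad(r\ne s),\qquad a_r\to\frac1k .$$

**Proof.** The first assertion follows from Theorem 4. For a half-space $\theta=F+\mathbb R_+e$, define

$$\mu_\theta(x)=\max(0,-\langle e,x\rangle)\operatorname{dist}(x,\theta)^{p-2},$$

with value zero on $\theta$.

For the optimal half-space, $y_j$ is the point of $\theta$ nearest to $x_j$. So $s_T(y_j)=s_T(x_j)$ for all $j$, and $\mu_j=\mu_\theta(x_j)$ for $j\notin S$. When $T$ lies in the unit ball, the indices in $S$ contribute at most $k\max_j|x_j|=o_{\mathbb P}(n)$ to $\Psi(T)$ in absolute value.

Consider the functions $\mu_\theta(x)s_T(x)$, indexed by $\theta$ and by $k$ points in the unit ball of $F$. The index set is compact, and the functions are dominated by $|x|^p$. At each index they depend continuously on the index for every $x\notin F$, hence almost surely. Under these conditions, sample averages converge to their expectations uniformly in probability [15, Lemma 2.4].

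Since $\mu_\theta$ depends only on the component of $x$ orthogonal to $F$, rotation invariance makes the expectation $\kappa M(T)$. Here $\kappa>0$ does not depend on $\theta$. Both $\Psi$ and $M$ are homogeneous and translation invariant, and $M(T)$ is at least a constant multiple of $\operatorname{diam}T$. Therefore

$$\sup_{T\subset F}\left|\frac{\Psi(T)}{n\kappa M(T)}-1\right|\to0\qquad\text{in probability}.$$

Optimal simplices thus minimize $M/\rho$ up to a factor $1+o_{\mathbb P}(1)$. When normalized to have the unit ball inscribed, they have bounded diameter. By compactness and Lemma 5, they approach the set of regular simplices, whose normals and weights are as stated. $\square$

## 5 Discussion

For almost every input with $2\le k<\min(m,n)$, exact optimization of SNF has one of two outcomes. It may return a local minimizer of the unconstrained problem, which for the Frobenius loss is the truncated SVD. Otherwise it drives the components to grow and cancel. In the second case the reconstruction still converges, but to leading order every data point uses the parts in the same proportions. Theorem 5 shows that pure noise produces evenly separated basis vectors, so such separation is not evidence of clusters.

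These results concern factorizations that approach the global infimum. They do not describe iterates that are stopped early or trapped at other stationary points. Theorem 5 takes $R\to\infty$ before $n\to\infty$, and Theorem 3 is only a lower bound. We have not determined the existence threshold for the L21 loss when $m$ and $n$ grow together.
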